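# Calibration of Conditional Rank Correlation with Extra Data

Claude

*Autonomous unpublished manuscript*

## Summary

Phylogenetic association tests based on conditional rank correlation are calibrated through the distribution of the outcome given $d$ confounders. It has been proposed to learn this distribution from an extra data set without microbiome measurements. This paper determines how large that data set must be, for a study of size $n$ whose conditional distribution functions are Hölder continuous of order $\beta\le1$. When $d<8\beta$, no extra data are needed: an ordinary permutation of the outcome reproduces the oracle null distribution. When $d>8\beta$, the critical size is $n^{d/(4\beta)-1}$. A cell bootstrapping method attains this exponent, and no calibration computed without the study outcomes can improve on it. The recommended nearest neighbor bootstrapping method has the larger critical size $n^{d/(2\beta)-3}$ for all $d\ge9\beta$. Between the two sizes, its type I error can tend to one.

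*Some key words*: Association Analysis, Bootstrap, Conditional Randomization Test, Covariate Adjustment, Nearest Neighbor.

## 1. Introduction

An association between a microbial community and an outcome is informative only after measured confounders have been accounted for. Wang et al. (2024) make this adjustment nonparametrically. They compute a rank correlation between the outcome and the abundance of each subtree among the nearest neighbors of each subject, average over subjects, and take a weighted sum or maximum over the tree. Their power theory uses the conditional randomization test of Candès et al. (2018), in which the distribution of the outcome given the confounders is known. For practice they recommend nearest neighbor bootstrapping, possibly from a large extra data set such as a census. They give no theory for this step, and their simulations show that it can inflate the type I error. We ask how much extra data is needed and how it should be used.

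Existing guarantees for a learned conditional distribution mostly rest on total variation distance (Sen et al., 2017; Berrett et al., 2020; Li et al., 2023; Zhang et al., 2026). They cover every test statistic and are accordingly demanding. With $\tilde n$ extra observations, even a Hellinger error of order $\tilde n^{-\beta/d}$ per subject makes such a bound small only when $\tilde n\gg n^{d/(2\beta)}$. Sharper guarantees involve a product of two errors (Kim et al., 2022; Niu et al., 2024; Chen et al., 2026). For Lipschitz distributions and bins of diameter $n^{-1/d}$, the local permutation bound of Chen et al. (2026) vanishes when $d\le3$. A similar limit of three dimensions appears in the theory of the Azadkia–Chatterjee coefficient without bias correction (Gao et al., 2026). Permutations that ignore the confounders have been studied for regression-based statistics by Ai & Niu (2026). None of these results gives the extra sample size required by conditional rank correlation.

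We first observe that the null bias of this statistic is a product of four local differences. As a result, an ordinary permutation calibrates it with up to seven Lipschitz confounders. In higher dimensions the bias must be reproduced from the extra data. We introduce a resampling method that does so with the exponent $d/(4\beta)-1$, less than half of $d/(2\beta)$, and prove a matching lower bound. We then find the exact exponent of nearest neighbor bootstrapping. The upper bounds allow zero counts, arbitrary dependence among subtrees, and trees of any polynomial size. All proofs are in the Appendix.

## 2. Model and Calibration Problem

### 2.1. Model and Notation

We observe independent copies $(\hat{\boldsymbol P}_i,Y_i,X_i)$, $i=1,\ldots,n$, of $(\hat{\boldsymbol P},Y,X)$. Here $\hat{\boldsymbol P}=(\hat P_e)_{e\in E}$ collects the observed abundances below the edges of a phylogenetic tree, $Y\in\mathbb R$ is the outcome, and $X\in[0,1]^d$ is the covariate. Let $F_{e,x}$ and $G_x$ be the distribution functions of $\hat P_e$ and $Y$ given $X=x$.

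Fix $0<\beta\le1$, $L>0$ and $C_0\ge2$. We assume that $X$ has a density $f$ with values in $[1/C_0,C_0]$, that each $G_x$ is continuous, and that
$$
\max_{e\in E}\|F_{e,x}-F_{e,x'}\|_\infty\le L\|x-x'\|^\beta,\qquad \|G_x-G_{x'}\|_\infty\le L\|x-x'\|^\beta. \tag{1}
$$
This is the marginal form of condition (7) of Wang et al. (2024). A *null sequence* is a sequence of trees and distributions, indexed by $n$, that satisfies these assumptions, $\hat{\boldsymbol P}\perp Y\mid X$, and $\log(2|E|)=n^{o(1)}$.

Fix $k\ge6$, and let $\mathcal N_i$ index the $k$ covariates nearest to $X_i$, including $X_i$. For a quantity $\Phi_J$ indexed by tuples $J=(j_1,\ldots,j_6)$ of distinct indices, write
$$
\mathbb A\Phi_J=\frac1n\sum_{i=1}^n\frac{(k-6)!}{k!}\sum_{J\subset\mathcal N_i}\Phi_J .
$$
Let $g(z_1,\ldots,z_4;t)=(\mathbf I_{(z_1\le t)}-\mathbf I_{(z_2\le t)})(\mathbf I_{(z_3\le t)}-\mathbf I_{(z_4\le t)})$. For $0\le\lambda\le1$, put
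$$
g_\lambda(z_1,\ldots,z_6)=\lambda g(z_1,\ldots,z_4;z_5)+(1-\lambda)g(z_1,\ldots,z_4;z_6).
$$
Up to a constant factor, the nearest neighbor conditional rank correlation is
$$
T_e=\mathbb A\{g_1(\hat P_{J,e})\,g_\lambda(Y_J)\}.
$$
The choices $\lambda=1$ and $\lambda=0$ give Hoeffding's $D$ and Blum–Kiefer–Rosenblatt's $R$. The choice $\lambda=1/3$ gives $12D+24R$, which is Bergsma–Dassios–Yanagimoto's $\tau^*$ when there are no ties. The test statistic $\Psi$ is either $\max_eT_e$ or $\sum_ew_eT_e$, with nonrandom weights $w_e\ge0$ summing to one. Every result holds for both statistics and every $\lambda$.

### 2.2. Calibration with Extra Data

Let $\mathcal D=(\hat{\boldsymbol P}_i,X_i)_{i\le n}$. The oracle conditional randomization test refers $n^{1/2}\Psi$ to its null distribution $\mathcal L_n$ given $\mathcal D$. In place of $G_x$, we have extra data $(\tilde Y_j,\tilde X_j)$, $j=1,\ldots,\tilde n$, which are independent copies of $(Y,X)$, independent of the study.

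A *calibration* is any rule, possibly randomized, that computes a distribution $\mathcal L_n^*$ from $\mathcal D$ and the extra data. Its $P$-value is $\mathcal L_n^*[n^{1/2}\Psi,\infty)$. This definition includes resampling from any estimate of $G_x$ trained on the extra data. We call a calibration *consistent* if the Lévy distance $d_L(\mathcal L_n^*,\mathcal L_n)$ tends to zero in probability along every null sequence. We call it *polynomially consistent* if this distance is $O_p(n^{-c})$ for some $c>0$.

**Proposition 1.** *Let $\sigma_n^2$ be $n\operatorname{var}(\Psi\mid\mathcal D)$ for the weighted sum and $n\min_e\operatorname{var}(T_e\mid\mathcal D)$ for the maximum. Consider a null sequence with $\sigma_n\ge n^{-o(1)}$ with probability tending to one. The $P$-value of a polynomially consistent calibration then differs from the oracle $P$-value by $o_p(1)$, and is asymptotically uniform.*

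## 3. Calibration in the Absence of Extra Data

### 3.1. Null Bias of Conditional Rank Correlation

For independent variables with distribution functions $H_1,\ldots,H_6$, the mean of $g_\lambda$ is
$$
\Gamma_\lambda(H_1,\ldots,H_6)=\int(H_1-H_2)(H_3-H_4)\,d\{\lambda H_5+(1-\lambda)H_6\}. \tag{2}
$$
Write $U_e(x_J)=\Gamma_1(F_{e,x_{j_1}},\ldots,F_{e,x_{j_6}})$ and $V(x_J)=\Gamma_\lambda(G_{x_{j_1}},\ldots,G_{x_{j_6}})$. Under the null hypothesis, the mean of $T_e$ given the covariates is
$$
B_e=\mathbb A\{U_e(X_J)V(X_J)\}. \tag{3}
$$
Neighbors are about $n^{-1/d}$ apart, so each of the four differences in (3) is at most of order $n^{-\beta/d}$. The bias is therefore negligible against $n^{-1/2}$ when $d<8\beta$.

### 3.2. Ordinary Permutation

Permute $Y_1,\ldots,Y_n$ uniformly at random, without regard to the covariates, and let $\mathcal L_n^*$ be the resulting distribution of $n^{1/2}\Psi$. The outcomes have no ties, so this distribution does not depend on them. It is a calibration with $\tilde n=0$.

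**Theorem 1.** *If $d<8\beta$, ordinary permutation is polynomially consistent. If $d>8\beta$, its $P$-value tends to zero in probability along some null sequence.*

Thus, below the critical dimension, the neighborhoods inside the statistic already provide all the adjustment that is needed asymptotically.

## 4. Calibration in the Presence of Extra Data

### 4.1. Cell Bootstrapping

Let $\tilde n=\lceil n^a\rceil$ and choose $1<u<a$. Divide $[0,1]^d$ into cubic cells of side $s=1/\lceil n^{u/d}\rceil$. Give each subject a pool of $\tilde k=\lceil n^{(a-u)/2}\rceil$ extra observations from its own cell. The pools are filled in order of index and are disjoint. If a cell has too few observations, return an arbitrary distribution. Otherwise draw each $Y_i^*$ independently and uniformly from the outcomes in its pool, and let $\mathcal L_n^*$ be the distribution of $n^{1/2}\Psi$ computed from these draws.

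**Theorem 2.** *Cell bootstrapping is polynomially consistent if*
$$
\max\Big(1,\frac d{4\beta}-1\Big)<u<a.
$$

Borrowing an outcome from a distance $s$ changes one factor in (3), which suggests an error of order $n^{-3\beta/d}s^\beta$. However, a subject and a donor from the same cell have exchangeable covariates. This symmetry cancels the first-order error and leaves $n^{-2\beta/d}s^{2\beta}$, without any smoothness of $f$. Knowledge of $\beta$ is not needed, since $u$ can be taken just below $a$.

### 4.2. Lower Bound for All Calibrations

The next theorem shows that the exponent in Theorem 2 is optimal.

**Theorem 3.** *Suppose $d>8\beta$ and $a<d/(4\beta)-1$. For every calibration there is a null sequence along which*
$$
\liminf_{n\to\infty}\mathbb P\{d_L(\mathcal L_n^*,\mathcal L_n)\ge1/3\}\ge1/2 .
$$
*The sequence can be chosen with a single edge and Poisson read counts of any prescribed depth $N\ge1$.*

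The proof constructs two mixtures of null distributions whose biases differ by much more than $n^{-1/2}$. Outside an event of vanishing probability, everything available to the calibration has exactly the same distribution under both. Random sign perturbations are standard in such arguments (Robins et al., 2009), and Aronow & Lopatto (2026) use moment matching under rough designs for variance estimation. Here the signs in the microbiome distribution are tied to the unknown local height of $f$.

### 4.3. Nearest Neighbor Bootstrapping

The method of Wang et al. (2024) takes the pool of subject $i$ to be the $\tilde k$ extra observations nearest to $X_i$. Write $\tilde k=\lceil n^{a-u}\rceil$ with $0<u<a$, so that a pool again has diameter of order $n^{-u/d}$.

**Theorem 4.** *Suppose $d\ge9\beta$.*

(i) *If $u>d/(2\beta)-3$, nearest neighbor bootstrapping is polynomially consistent.*

(ii) *If $u<d/(2\beta)-3$, it is not consistent. If also $a\ge d/(4\beta)-1$, its $P$-value tends to zero in probability along some null sequence.*

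The loss relative to Theorem 2 comes from asymmetry. When $f$ varies, the rate at which one location borrows from another differs from the reverse rate, so the first-order error survives. Table 1 compares the two requirements.

Table 1: Critical size of the extra data set when $\beta=1$.

| | $d=9$ | $d=10$ | $d=12$ | $d=16$ | $d=20$ |
|---|---|---|---|---|---|
| Optimal calibration | $n^{5/4}$ | $n^{3/2}$ | $n^2$ | $n^3$ | $n^4$ |
| Nearest neighbor bootstrapping | $n^{3/2}$ | $n^2$ | $n^3$ | $n^5$ | $n^7$ |

### 4.4. Practical Considerations

Theorem 1 is in line with a feature of Table 2 of Wang et al. (2024), where $d=5$. With $\tilde n=100$, the local choice $\tilde k=10$ and the global choice $\tilde k=100$ give similar type I errors. The same table shows that both can be far above the nominal level at $n=100$ under rapidly oscillating confounding. Our guarantees are asymptotic and do not exclude this.

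Theorem 3 concerns the calibration of $\Psi$ without the study outcomes, and uses a rough covariate density. It does not limit other test statistics or methods that exploit a smooth density. We do not settle necessity at $d=8\beta$, behavior exactly at the critical exponents, or nearest neighbor bootstrapping for $d<9\beta$.

## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. Put $\ell=\log(2|E|)$ and $\rho=n^{-1/d}\log^2n$. By a binomial tail bound, every $X_i$ has at least $k$ other covariates within distance $\rho$, except with probability smaller than every power of $n$. All statistics are bounded, so we ignore this exceptional event, also inside expectations.

### A.1. Technical Lemmas

**Lemma A1.** *Suppose $\|H_j-H_j'\|_\infty\le\epsilon$ for all $j$.*

(i) *If $\|H_i-H_j\|_\infty\le\delta$ for all $i,j$, then $|\Gamma_\lambda(H)|\le\delta^2$ and $|\Gamma_\lambda(H)-\Gamma_\lambda(H')|\le C\epsilon(\delta+\epsilon)$.*

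(ii) *Consider a function, bounded by one, of the ordering and ties of at most twelve independent variables. Its means under $(H_j)$ and $(H_j')$ differ by at most $C\epsilon$.*

*Proof.* The first bound follows from (2). The integrand in (2) has total variation at most $4\delta$. By integration by parts, changing the integrator therefore costs at most $4\delta\epsilon$. Changing the integrand then costs at most $4\epsilon(\delta+\epsilon)$. For (ii), replace the distributions one at a time. In each variable the function has a bounded number of steps, so each replacement costs at most $C\epsilon$. ∎

For a partition into cubes of side $s$, define the *redraw* $X'=(X_i')_{i\le n}$ by sampling each $X_i'$ independently from $f$ conditioned on the cube of $X_i$. The original and redrawn samples form an exchangeable pair. From now on $X$ denotes $(X_i)_{i\le n}$, and $\mathbb A$ always uses the neighborhoods of $X$.

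**Lemma A2.** (i) *Each index lies in at most $C$ neighborhoods. If $\Phi$ is a function of six observations, changing one observation changes $\mathbb A\Phi$ by at most $C\|\Phi\|_\infty/n$.*

(ii) *If $n^{-C}\le s\le\rho$, then $\mathbb P\{\mathcal N_i(X)\ne\mathcal N_i(X')\}\le C(s/\rho)\log^{4d}n$.*

(iii) *Fix $\eta>0$ and redraw in cubes of side $r=1/\lceil n^{(1+\eta)/d}\rceil$. Uniformly over $f$ and $\|\Phi\|_\infty\le1$,*
$$
\mathbb E\mathbb A\Phi(X_J)=\mathbb E\mathbb A\Phi(X_J')+o(1).
$$
*If $f$ and $\Phi$ have period $r$ in every coordinate, then $\mathbb A\Phi(X_J)=\mathbb E\Phi(X_1,\ldots,X_6)+o_p(1)$.*

*Proof.* The covariates are almost surely distinct, so the first claim is Stone's cone-covering lemma (Biau & Devroye, 2015). Changing an observation affects only the neighborhoods that contain it before or after the change. This proves (i).

Redrawing changes each distance by at most $2d^{1/2}s$. If $\mathcal N_i$ changes, two covariates within $\rho$ of $X_i$ must have distances from $X_i$ that differ by at most $4d^{1/2}s$. A union bound gives probability at most $Cn^2\rho^d\rho^{d-1}s$, which proves (ii).

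For (iii), the averages formed entirely from $X$ and entirely from $X'$ have the same mean. By (ii), their neighborhoods agree apart from an expected fraction $o(1)$. Given $X$, the entries of $X_J'$ are independent, and in the periodic case they have the same distribution modulo $r$ as $X_1$. Finally, the variance of $\mathbb A\Phi(X_J)$ is $O(1/n)$, by (i) and the Efron–Stein inequality. ∎

The next lemma is a version of a standard Gaussian comparison (Chernozhukov et al., 2013; Röllin, 2013).

**Lemma A3.** *Let $W=n^{-1/2}\sum_{i\le n}W_i$, where the $W_i\in\mathbb R^E$ are centered, satisfy $\|W_i\|_\infty\le C$, and have a dependency graph of degree at most $C$. Let $Z$ be centered Gaussian, with covariance within $\delta$ of that of $W$ in every entry. For every $\mu\in\mathbb R^E$, the Lévy distance between the distributions of $\max_e(\mu_e+W_e)$ and $\max_e(\mu_e+Z_e)$ is at most $C\{(\ell\delta)^{1/3}+\ell^{1/2}n^{-1/8}\}$.*

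*Proof.* The function $(\epsilon/\ell)\log\sum_e\exp\{\ell(\mu_e+y_e)/\epsilon\}$ exceeds $\max_e(\mu_e+y_e)$ by an amount in $[0,\epsilon]$. Composing it with a smooth step gives a function $\varphi(y)$ lying between the indicators that this maximum is at most $t$ and at most $t+2\epsilon$. For $j=2,3$, the absolute values of the partial derivatives of $\varphi$ of order $j$ sum to at most $M_j=C\ell^{j-1}\epsilon^{-j}$.

Take $Z$ independent of $W$, and put $S_\tau=\tau^{1/2}W+(1-\tau)^{1/2}Z$. Then
$$
2\frac{d}{d\tau}\mathbb E\varphi(S_\tau)=\tau^{-1/2}\mathbb E\{W^\top\nabla\varphi(S_\tau)\}-(1-\tau)^{-1/2}\mathbb E\{Z^\top\nabla\varphi(S_\tau)\}.
$$
The second term equals $\mathbb E\langle\nabla^2\varphi(S_\tau),\operatorname{cov}Z\rangle$ by Gaussian integration by parts.

In the contribution of $W_i$ to the first term, expand $\nabla\varphi$ to first order about $S_\tau$ with $W_i$ and its neighbors deleted. The constant term has mean zero. In each linear term, delete the second neighbors from the Hessian, factor the expectation by independence, and restore the deleted summands. Each operation moves the argument by at most $C(\tau/n)^{1/2}$ in the maximum norm. Summing over $i$, the first term is
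$$
\mathbb E\langle\nabla^2\varphi(S_\tau),\operatorname{cov}W\rangle+O(M_3n^{-1/2}).
$$
The Lévy distance is thus at most $2\epsilon+C(M_2\delta+M_3n^{-1/2})$. Optimizing over $\epsilon$ completes the proof. ∎

### A.2. Reduction to the Bias and Proof of Proposition 1

Given $\mathcal D$, the neighborhood terms of $(T_e)_{e\in E}$ have a dependency graph of bounded degree. By Lemma A3, $\mathcal L_n$ is within Lévy distance $O(n^{-c})$ of the distribution of the corresponding Gaussian maximum. The weighted sum is the case of a single coordinate.

*Proof of Proposition 1.* By Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1), this Gaussian maximum gives mass at most $C\epsilon\ell^{1/2}/\sigma_n$ to any interval of length $\epsilon$. The polynomial bounds on Lévy distance therefore imply that both $\mathcal L_n$ and $\mathcal L_n^*$ approach this continuous distribution in Kolmogorov distance. Both claims follow. ∎

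The conditional mean of $T_e$ given $\mathcal D$ is $\mu_e=\mathbb A\{g_1(\hat P_{J,e})V(X_J)\}$. Given $X$, it has mean $B_e$ and changes by at most $C\rho^{2\beta}/n$ when one abundance changes. McDiarmid's inequality and a union bound give
$$
n^{1/2}\max_e|\mu_e-B_e|=O_p(\rho^{2\beta}\ell^{1/2}). \tag{A1}
$$

Now consider either bootstrap, with pools $A_i\subset\{1,\ldots,\tilde n\}$ of size $\tilde k\ge n^c$. For nearest neighbor bootstrapping, let $\mathcal H$ be generated by all the covariates. For cell bootstrapping, let it be generated by $X$ and the cell labels of the extra covariates. Given $\mathcal H$, the pools are fixed and the $\tilde Y_j$ are independent. Let $\tilde G_i$ be the empirical distribution function of pool $i$, and define
$$
\bar G_i=\mathbb E(\tilde G_i\mid\mathcal H),\qquad \bar B_e=\mathbb A\{U_e(X_J)\Gamma_\lambda(\bar G_J)\},\qquad Q=\sum_{i\ne j}\frac{|A_i\cap A_j|}{\tilde k^2}.
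$$

**Lemma A4.** *Suppose $\max_i\|\bar G_i-G_{X_i}\|_\infty=O_p(n^{-c})$ and $Q=O_p(n)$. Then, for some $c'>0$,*
$$
d_L(\mathcal L_n^*,\mathcal L_n)\le n^{1/2}\max_e|B_e-\bar B_e|+C\rho^{2\beta}n^{-1/2}Q+O_p(n^{-c'}).
$$
*For a single edge, the observed and resampled statistics satisfy*
$$
T-T^*=B-\bar B+O_p(n^{-1/2}+\rho^{2\beta}Q/n).
$$

*Proof.* Hoeffding's inequality, applied at $\tilde k$ quantiles of each $\bar G_i$ and their left limits, gives $\max_i\|\tilde G_i-\bar G_i\|_\infty=O_p\{(\log n/\tilde k)^{1/2}\}$. Hence
$$
\delta=\rho^\beta+\max_i\|\tilde G_i-G_{X_i}\|_\infty
$$
is polynomially small.

Each $n\operatorname{cov}(T_e,T_{e'}\mid\mathcal D)$ is a sum over $O(n)$ pairs of intersecting tuples. Its terms are $\operatorname{cov}\{g_\lambda(Y_J),g_\lambda(Y_{J'})\mid X\}$, with coefficients of order $1/n$. By Lemma A1(ii), it differs from its bootstrap counterpart by at most $C\delta$. Applying Lemma A3 twice, with the same Gaussian vector, gives
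$$
d_L(\mathcal L_n^*,\mathcal L_n)\le n^{1/2}\max_e|\mu_e-\mu_e^*|+O_p(n^{-c'}), \tag{A2}
$$
where $\mu_e^*=\mathbb A\{g_1(\hat P_{J,e})\Gamma_\lambda(\tilde G_J)\}$ is the bootstrap mean.

We pass from $\mu_e^*$ to $\bar B_e$ in three steps. First, let $\tilde B_e=\mathbb A\{U_e(X_J)\Gamma_\lambda(\tilde G_J)\}$. Conditioning on $X$ and the extra data, and arguing as for (A1), gives $n^{1/2}\max_e|\mu_e^*-\tilde B_e|=O_p(\delta^2\ell^{1/2})$.

Second, changing $\tilde Y_j$ changes $\tilde B_e$ by at most $C\rho^{2\beta}(n\tilde k)^{-1}\#\{i:j\in A_i\}$. The squares of these bounds sum to at most $C\rho^{4\beta}n^{-2}(n+Q)$. McDiarmid's inequality gives
$$
n^{1/2}\max_e|\tilde B_e-\mathbb E(\tilde B_e\mid\mathcal H)|=O_p(\rho^{2\beta}\ell^{1/2}).
$$

Third, $\mathbb E\{\Gamma_\lambda(\tilde G_J)\mid\mathcal H\}$ and $\Gamma_\lambda(\bar G_J)$ are both averages over the choice of one donor from each of six pools. Their terms agree when the donors are distinct. By Lemma A2(i),
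$$
|\mathbb E(\tilde B_e\mid\mathcal H)-\bar B_e|\le C\rho^{2\beta}Q/n.
$$
These steps, with (A1) and (A2), prove the first claim. The second follows because $T$ and $T^*$ have conditional variances $O(1/n)$. ∎

### A.3. A Family of Null Distributions and Proof of Theorem 1

All counterexamples use a tree with a root and one leaf, and two functions $p,q:[0,1]^d\to[-1/2,1/2]$. At covariate value $x$, the true leaf abundance $P$ is zero with probability $1/2+p(x)$ and is one otherwise. The observed abundance is $\mathrm{Pois}(NP)/N$. Independently, $Y$ has density $1+q(x)\operatorname{sign}(1/2-y)$ on $[0,1]$.

For a function $y$ of the covariate, write $y_l=y(X_{j_l})$ and
$$
[y]=(y_1-y_2)(y_3-y_4),\qquad [y,y']=[y+y']-[y]-[y'].
$$
In this family $F_x=F+p(x)\phi$, where $F$ and $\phi$ are the average and the difference of the two distribution functions of $\hat P$ given $P$. Also $G_x(y)=y+q(x)\min(y,1-y)$. Hence (2) gives
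$$
U(X_J)=(c_0+c_1p_5)[p],\qquad V(X_J)=[q]/12, \tag{A3}
$$
where $c_0=\int\phi^2dF\ge(1-e^{-1})^2/2$ and $|c_1|=|\int\phi^2d\phi|\le2$.

For small $\eta>0$, let $r$ be as in Lemma A2(iii), and put
$$
\chi(x)=\cos(2\pi x^{(1)}/r),\qquad v=r^\beta\chi,
$$
where $x^{(1)}$ is the first coordinate. A function bounded by $Cs^\beta$ with Lipschitz constant $Cs^{\beta-1}$ has Hölder constant at most $2C$. For this reason, all choices of $p$ and $q$ below satisfy (1) once the fixed multiplier $\theta>0$ is small.

*Proof of Theorem 1.* Permuting the outcomes is equivalent to drawing them independently from any one continuous distribution. The permutation mean is therefore zero, by (2). For each pair of intersecting tuples $J,J'$, take that distribution to be $G_{X_{j_1}}$. Lemma A1(ii) shows that the scaled covariances differ from the oracle covariances by $O(\rho^\beta)$. Thus (A2) holds with $\mu_e^*=0$. Since $|B_e|\le C\rho^{4\beta}$, (A1) proves the first claim.

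For the second claim, take $f=1$ and $p=q=\theta v$. Lemma A2(iii) gives $\mathbb A[\chi]^2=1+o_p(1)$, so
$$
B=(c_0\theta^4/12)\,r^{4\beta}\{1+o_p(1)\}. \tag{A4}
$$
If $d>8\beta$ and $\eta$ is small, this is much larger than $n^{-1/2}$. Since $T-B$ and $T^*$ are $O_p(n^{-1/2})$, we have $\mathbb P(T^*\ge T)\to0$. This probability is the mean of the $P$-value. ∎

### A.4. Proof of Theorem 2

Since $1<u<a$, with probability tending to one every cell contains at most $\log n$ subjects and at least $cn^{a-u}$ extra observations. The pools can then be filled, and $Q=0$.

Let $X'$ be the redraw within cells. Then $\bar G_i=\mathbb E(G_{X_i'}\mid X)$, which is within $Cs^\beta$ of $G_{X_i}$, so Lemma A4 applies. By multilinearity,
$$
B_e-\bar B_e=\mathbb A\Phi_e(X_J),\qquad \Phi_e(X_J)=U_e(X_J)\,\mathbb E\{V(X_J)-V(X_J')\mid X\}.
$$
We may set $\Phi_e$ to zero on tuples of diameter greater than $2\rho$, after which $\|\Phi_e\|_\infty\le C\rho^{4\beta}$. Lemma A2(i) and McDiarmid's inequality give
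$$
n^{1/2}\max_e|\mathbb A\Phi_e-\mathbb E\mathbb A\Phi_e|=O_p(\rho^{4\beta}\ell^{1/2}).
$$

It remains to bound the mean. Fix $i$, and let $\mathbb A_i$ denote the average over tuples in $\mathcal N_i(X)$. Write $U,V$ for $U_e(X_J),V(X_J)$, and $U',V'$ for their values at $X_J'$. The mean is $\mathbb E\mathbb A_i\{U(V-V')\}$. By Lemma A1(i),
$$
|U|\le C\rho^{2\beta},\qquad |U-U'|+|V-V'|\le C\rho^\beta s^\beta.
$$
The event $\mathcal E=\{\mathcal N_i(X)=\mathcal N_i(X')\}$ is symmetric in $X$ and $X'$. Exchanging the two samples gives
$$
\mathbb E[\mathbf I_{\mathcal E}\,\mathbb A_i\{U(V-V')\}]=\tfrac12\,\mathbb E[\mathbf I_{\mathcal E}\,\mathbb A_i\{(U-U')(V-V')\}]=O(\rho^{2\beta}s^{2\beta}).
$$
By Lemma A2(ii) and $\beta\le1$, the complement of $\mathcal E$ contributes at most
$$
C\rho^{3\beta}s^\beta(s/\rho)\log^{4d}n\le C\rho^{2\beta}s^{2\beta}\log^{4d}n.
$$
Consequently,
$$
n^{1/2}\max_e|\mathbb E\mathbb A\Phi_e|\le n^{1/2-2\beta(1+u)/d+o(1)}.
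$$
This is polynomially small when $u>d/(4\beta)-1$. Lemma A4 completes the proof. ∎

### A.5. Proof of Theorem 3

A calibration can discard extra observations, and $d/(4\beta)-1>1$, so we may assume $a>1$. Choose $\eta>0$ with $2\beta(1+a+2\eta)/d<1/2$, and define $s$ by $r/s=\lceil n^{(a-1)/d}\rceil$. Then
$$
s^d\asymp n^{-a-\eta},\qquad n^{1/2}r^{2\beta}s^{2\beta}\to\infty. \tag{A5}
$$

*Step 1: Two mixtures.* Fix an integer $m>1+a/\eta$. The functions $(1+t)^l$, $1\le l\le m$, are linearly independent on any $m$ distinct points of $[-1/2,1/2]$. There is therefore a signed measure $\nu$ on these points, of total variation one, with
$$
\int(1+t)\,d\nu>0,\qquad \int(1+t)^l\,d\nu=0\quad(2\le l\le m). \tag{A6}
$$
Let $\sigma(t)=d\nu/d|\nu|\in\{-1,1\}$.

Divide $[0,1]^d$ into cells of side $s$, and cut each into a left and a right half. For each cell $S$, independently draw $t_S\sim|\nu|$ and a fair sign $\zeta_S$, and set $\xi_S=\sigma(t_S)\zeta_S$. Let $f=1+t_S$ on the left half of $S$ and $f=1-t_S$ on the right half. Every cell has probability $s^d$.

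Let $z(x)=s^\beta z_0(x/s)$, where $z_0$ is a fixed nonzero smooth function with period one in each coordinate, supported in the interiors of the left halves of the unit cubes. Regard $\zeta$ and $\xi$ as functions that are constant on cells, and take
$$
q=\theta(v+\zeta z),\qquad p^\pm=\theta(v\pm\xi z).
$$
Let $\mathbb P_\pm$ be the joint distribution of the cell parameters and all the data when $p=p^\pm$.

*Step 2: The calibration cannot distinguish the mixtures.* Let $\mathcal E$ be the event that no cell contains more than $m$ covariates from the two data sets together. Its complement has probability at most
$$
s^{-d}\{(n+\tilde n)s^d\}^{m+1}=O(n^{a-m\eta})=o(1).
$$
The distribution of $X$ and the extra data is the same under both mixtures. Condition on these data, and suppose that $\mathcal E$ occurs. The likelihood factorizes over cells. Within $S$, it is a function of $\zeta_S$ times $(1+t_S)^i(1-t_S)^j$, where $i$ and $j$ count the covariates in the two halves. Hence all the $t_S$ and $\zeta_S$ remain independent.

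Consider a cell whose left half contains a study subject. If that half contains no extra observation, the likelihood does not involve $\zeta_S$, so $\zeta_S$ has conditional mean zero. If it does contain an extra observation, then $i\ge2$ and $i+j\le m$. In that case (A6) gives
$$
\int\sigma(t)(1+t)^i(1-t)^j\,d|\nu|(t)=0,
$$
so $\sigma(t_S)$ has conditional mean zero. In both cases, $\xi_S$ is conditionally a fair sign.

The abundances depend on the cell parameters only through these independent fair signs. Reversing all of them exchanges $p^+$ and $p^-$. Therefore $\mathcal D$ and the extra data have the same joint distribution on $\mathcal E$ under $\mathbb P_+$ and $\mathbb P_-$.

*Step 3: The biases differ.* Let $b_\pm=\mathbb E_\pm T$. By (A3),
$$
U^+-U^-=2c_0\theta^2[v,\xi z]+O(r^{2\beta}s^\beta),\qquad 12V=\theta^2\{[v]+[v,\zeta z]+[\zeta z]\}.
$$
The signs $\zeta_S$ are independent of $X$ and the $t_S$. When all of them are reversed, $U^+-U^-$ changes sign, whereas $[v]$ and $[\zeta z]$ do not. It follows that
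$$
b_+-b_-=(c_0\theta^4/6)\,\mathbb E\mathbb A\{[v,\xi z][v,\zeta z]\}+O(r^{3\beta}s^{2\beta}).
$$

Tuples containing a subject who shares a cell with another subject have expected $\mathbb A$-weight $O(ns^d)=o(1)$. Consider any other tuple, and condition on $X$ alone. For a cell with a single subject, lying in its left half,
$$
\mathbb E(\xi_S\zeta_S\mid X)=\frac{\int(1+t)\,d\nu}{\int(1+t)\,d|\nu|}=:\gamma>0.
$$
Products $\xi_S\zeta_{S'}$ from different cells have mean zero. The conditional mean of $[v,\xi z][v,\zeta z]$ is thus $\gamma\Phi(X_J)$, where
$$
\Phi=(v_1-v_2)^2(z_3^2+z_4^2)+(v_3-v_4)^2(z_1^2+z_2^2)\ge0.
$$

Apply Lemma A2(iii), given the cell parameters, to $\Phi/(r^{2\beta}s^{2\beta})$. The redrawn covariates are independent given $X$, with densities at least $r^{-d}/2$ on their cubes. Both $v$ and $z$ have period $r$. Hence $\mathbb E\mathbb A\Phi\ge cr^{2\beta}s^{2\beta}$, and (A5) gives
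$$
n^{1/2}(b_+-b_-)\to\infty.
$$

*Step 4: Conclusion.* Given the cell parameters, $T$ has variance $O(1/n)$ by Lemma A2(i). Changing the parameters of one cell changes the distribution of an observation by at most $s^d$ in total variation. By coupling and Lemma A2(i), it changes the conditional mean of $T$ by at most $Cs^d$. The Efron–Stein inequality bounds the variance of that mean by $Cs^d=O(1/n)$. Thus $T=b_\pm+O_p(n^{-1/2})$ under $\mathbb P_\pm$.

Put $\kappa_n=n^{1/2}(b_++b_-)/2$. By Markov's inequality, $\mathcal L_n(-\infty,\kappa_n+1]\to0$ in $\mathbb P_+$-probability, and $\mathcal L_n(-\infty,\kappa_n-1]\to1$ in $\mathbb P_-$-probability. By Step 2, the event $\{\mathcal L_n^*(-\infty,\kappa_n]\ge1/2\}$ has the same probability under both mixtures, up to $o(1)$.

Outside events of vanishing probability, the Lévy distance is at least $1/3$ on this event under $\mathbb P_+$, and on its complement under $\mathbb P_-$. For each $n$, one mixture therefore has $\mathbb P(d_L\ge1/3)\ge1/2-o(1)$. So does at least one of its components, and these components form the required null sequence. ∎

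### A.6. Proof of Theorem 4

With probability tending to one, every pool lies within distance $\tilde\rho=Cn^{-u/d}$ of its subject. Two pools can then meet only if their subjects are within $2\tilde\rho$ of each other. Hence
$$
\max_i\|\bar G_i-G_{X_i}\|_\infty\le L\tilde\rho^{\,\beta},\qquad Q=O_p(n^2\tilde\rho^{\,d}/\tilde k)=O_p(n^{2-a}). \tag{A7}
$$

*Part (i).* Here $a>u>3/2$. Lemma A1(i) gives $|B_e-\bar B_e|\le C\rho^{3\beta}\tilde\rho^{\,\beta}$. By Lemma A4, the Lévy distance is
$$
O_p\big(n^{1/2-\beta(3+u)/d+o(1)}+n^{3/2-a}+n^{-c'}\big),
$$
which is polynomially small.

*Part (ii).* If $a<d/(4\beta)-1$, Theorem 3 applies. Otherwise $a\ge5/4$. Put $\bar u=\max(u,1)$, so that $\bar u<a$ and
$$
\beta(3+\bar u)/d<1/2,\qquad a-1\ge(1+a)/9>\beta(1+\bar u)/d.
$$
By (A7), both error terms in the second claim of Lemma A4 are polynomially smaller than $n^{-\beta(3+\bar u)/d}$. It therefore suffices to construct, for arbitrarily small $\eta>0$, a null sequence with
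$$
\mathbb P\{B-\bar B\ge n^{-\beta(3+\bar u+5\eta)/d}\}\to1. \tag{A8}
$$
Indeed, this gives $\mathbb P(T^*\ge T)\to0$. It also makes $n^{1/2}(T^*-B)$ tend to $-\infty$ while $n^{1/2}(T-B)$ is tight, which rules out consistency.

In the family of §A.3, let $\bar q_i=\tilde k^{-1}\sum_{j\in A_i}q(\tilde X_j)$. Then
$$
12(B-\bar B)=\mathbb A\{(c_0+c_1p_5)[p]([q]-[\bar q])\}. \tag{A9}
$$
Given $X_i$ and the distance to its $(\tilde k+1)$th extra neighbor, its pool is an independent sample from $f$ conditioned on a ball. The mass of that ball has a beta distribution and equals $\{1+o_p(1)\}\tilde k/\tilde n$. The pool average of any uniformly bounded function therefore differs by $o_p(1)$ from its $f$-average over a concentric ball of any nonrandom mass $\{1+o(1)\}\tilde k/\tilde n$. Bounded remainders of this kind remain $o_p(1)$ after applying $\mathbb A$, by Lemma A2(i). Subjects within $O(\tilde\rho)$ of the boundary form a vanishing fraction and are absorbed into these remainders.

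*The case $u\le1$.* Take $f=1$ and $p=q=\theta v$. The balls have radius much larger than $r$, so the average of $\chi$ over them is $o(1)$. Thus $\bar q_i=o_p(r^\beta)$ and $\bar B=o_p(r^{4\beta})$. Now (A4) gives (A8).

*The case $u>1$.* We first show that averaging over balls of equal mass need not preserve means. On $\mathbb R^d$, let $f_0(x)=1+\tfrac12\cos(2\pi x^{(1)})$. Fix $m_0>0$ so small that the ball of $f_0$-mass $m_0$ centered at any $x$ has radius $\varrho(x)<1/4$. Let $Kh(x)$ be the $f_0$-average of $h$ over this ball. For $h$ with period one in each coordinate, Fubini's theorem gives
$$
\gamma_0:=\int_{[0,1]^d}(h-Kh)f_0=\int_{[0,1]^d}hf_0\,(1-M/m_0),\qquad M(y)=\int_{\|x-y\|\le\varrho(x)}f_0(x)\,dx.
$$

For a fixed radius below $1/4$, the mass of a ball centered at $x$ is strictly increasing in $\cos(2\pi x^{(1)})$. The continuous function $\varrho$ is therefore maximal exactly where this cosine is $-1$. At such a point $y$, the region defining $M(y)$ lies in the ball of radius $\varrho(y)$ about $y$. It also omits a neighborhood of $y+(\varrho(y),0,\ldots,0)$. Hence $M(y)<m_0$. Since $M$ is upper semicontinuous, this inequality holds on an open set. A nonzero, nonnegative, smooth periodic $h$ supported in that set has $\gamma_0>0$.

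Take $\eta<u-1$. Choose $s$ so that $r/s$ is an integer and $m_0s^d=\{1+o(1)\}\tilde k/\tilde n$. This is possible because the required ratio $r/s$ grows polynomially. With $\epsilon_n=1/\log n$, set
$$
f(x)=f_0(x/s),\qquad p=\theta\epsilon_nr^\beta\chi,\qquad q(x)=p(x)+\theta s^\beta\chi(x)h(x/s).
$$
Within a pool, $p$ varies by $O(\epsilon_nr^{\beta-1}s)=o(s^\beta)$ and $\chi$ varies by $o(1)$. Writing $\omega(x)=(h-Kh)(x/s)$, we obtain
$$
q(X_i)-\bar q_i=\theta s^\beta\{\chi(X_i)\omega(X_i)+o_p(1)\}.
$$
Moreover, $[q]-[\bar q]=[p,q-\bar q]+O(s^{2\beta})$ and $s^\beta=o(\epsilon_nr^\beta)$. Substitution in (A9) gives
$$
B-\bar B=(c_0\theta^4/12)\,\epsilon_n^3r^{3\beta}s^\beta\,\big\{\mathbb A([\chi][\chi,\chi\omega])+o_p(1)\big\}.
$$

By Lemma A2(iii), the last average may be replaced by its mean for independent covariates. That mean is $8\operatorname{var}(\chi)\operatorname{cov}(\chi,\chi\omega)$, computed under $f$. Since $s/r\to0$, the variance tends to $1/2$ and the covariance to $\gamma_0/2$. The average therefore tends in probability to $2\gamma_0>0$, which proves (A8). ∎
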